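\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\SL}[1]{\hat{Q}^{\mathrm{SL}}_{#1}}

\title{A short proof of the oracle inequality for \\ the Huber loss-based super learner}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Extreme outcomes, such as very large healthcare expenditures, can distort the weights of an ensemble. The Huber loss-based super learner of Wu and Benkeser limits their influence, and is supported by an oracle inequality with a remainder of order $\log(n)/n^{1/2}$. The usual proofs of such results first bound the deviation of empirical risks from true risks, using Bernstein's or Hoeffding's inequality. We give a self-contained proof that needs neither. It combines an elementary inequality, verified at the four corners of a square, with the fact that a product of independent mean-one variables has mean one. A single calculation yields the oracle inequality, with remainder $\{\log(n)/n\}^{1/2}$ both in expectation and almost surely, together with its finite-sample companion, which has leading constant $1+\delta$ and a remainder of order $\log(n)/n$.\vspace{1em}

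Keywords: cross-validation, Huber loss, oracle inequality, super learning
\end{abstract}

\section{Introduction}

Predicting healthcare expenditures is difficult because a few patients account for much of the total cost, and it is rarely clear in advance which regression method will cope best. Super learning, or stacking, lets cross-validation choose a weighted combination of several methods \citep{wolpert,breiman,vdl}. To keep the largest costs from dominating this choice, \citet{wu} proposed scoring the combinations by the loss of \citet{huber}. Their main theorem is an oracle inequality: the Huber risk at the selected weights exceeds that at the best candidate weights by $O\{\log(n)/n^{1/2}\}$.

Several approaches to such inequalities are available, and general results for cross-validation were given by \citet{dudoit} and \citet{vdv}. Wu and Benkeser bound the second moment of the Huber loss, form a Bernstein pair, and apply Theorem 2.3 of \citet{vdv}, which rests in turn on a maximal inequality of Bernstein type. This approach also gives them a finite-sample bound with a leading constant slightly above one and a remainder of order $\log(n)/n$. Bounds of that kind are known to hold quite generally for nonnegative losses \citep{lecue,zhivotovskiy}. The simplest approach that we know in the literature applies the inequality of \citet{hoeffding} to each candidate and takes a union bound; see \citet[Chapter 8]{devroye} or \citet[Section 1.1]{alquier}. Used fold by fold, it gives the remainder $\{\log(n)/n\}^{1/2}$. However, the analytic work is then done inside Hoeffding's inequality, and the bound with remainder $\log(n)/n$ is lost.

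An alternative is to work with exponential moments directly, following \citet{chernoff}. Products of exponentiated loss differences, normalized to have mean one, underlie the risk bounds of \citet{zhang} and \citet{grunwald}. \citet{catoni} uses exponential moments to compare pairs of classifiers, and remarks in his Section 1.1 that keeping the Laplace transform of a Bernoulli variable is simpler and tighter than passing to a Bernstein bound. Losses in $[0,1]$ are classically handled by bounding the exponential function by a chord \citep{hoeffding,mulzer}. We borrow all of these ideas.

In this work, we arrange them into a proof of the theorem of Wu and Benkeser that takes a few lines and quotes no concentration or maximal inequality. A two-variable form of the chord bound compares two candidates in terms of their risks alone, so no variance and no deviation from the mean has to be estimated. The empirical risks enter only through their difference, which has a known sign at the selected weights. The rates themselves are attainable by the earlier methods; our contribution is the shorter argument, which gives both rates at once.

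\section{Methods}

\subsection{Super learning}

Let $O_i=(X_i,Y_i)$, $i=1,\dots,n$, be independent draws from a distribution $P$, with covariates $X_i$ and a real outcome $Y_i$. Independently of the data, the indices are partitioned into \textit{validation samples} $\cI_1,\dots,\cI_V$ of sizes $n_1,\dots,n_V$. The observations outside $\cI_v$ form the $v$-th \textit{training sample}. As in \citet{wu}, $V$ is fixed and each validation sample holds a positive fraction of the data: $n_v\geq cn$ for a constant $c>0$. For equal folds, $c=1/V$. We write
$$
Pf=\int f(o)\,dP(o) \ , \qquad P_vf=\frac{1}{n_v}\sum_{i\in\cI_v}f(O_i) \ .
$$

A \textit{library} of $K$ algorithms is fitted to the $v$-th training sample, giving prediction functions $\hat{Q}_{1,v},\dots,\hat{Q}_{K,v}$. Any randomization used by the algorithms is independent of the data and the partition. A weight vector $\alpha$ in a set $\cA\subset\mathbb{R}^K$ defines the ensemble $\SL{\alpha,v}=\sum_{k=1}^K\alpha_k\hat{Q}_{k,v}$, and the candidate weights form a nonrandom grid $\cA_n\subset\cA$. All functions and tie-breaking rules are taken to be measurable.

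\section{Huber loss-based super learner}

\subsection{Huber risk and choice of weights}

For a robustification parameter $\lambda>0$, the Huber loss of a prediction function $Q$ at $o=(x,y)$ is
$$
L_\lambda(Q)(o)=\begin{cases}
u^2/2 & u\leq\lambda \\
\lambda(u-\lambda/2) & u>\lambda
\end{cases} \ , \qquad u=|y-Q(x)| \ .
$$
In both cases the loss lies between $0$ and $\lambda u$. The true and cross-validated Huber risks, summed over the folds, are
$$
\cR(\alpha)=\sum_{v=1}^V PL_\lambda(\SL{\alpha,v}) \ , \qquad
\hat{\cR}(\alpha)=\sum_{v=1}^V P_vL_\lambda(\SL{\alpha,v}) \ .
$$
The \textit{super learner weights} $\hat{\alpha}$ minimize $\hat{\cR}$ over $\cA_n$, and the \textit{oracle weights} $\tilde{\alpha}$ minimize $\cR$ over $\cA_n$. These are the definitions under which Wu and Benkeser prove their theorem. Minimization over all of $\cA$ is treated in Appendix A.2.

\subsection{Oracle inequality}

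We now state the result, with explicit constants.

\begin{theorem}\label{thm}
Fix $\lambda>0$ and let $n\geq2$. Suppose that, for positive constants $B$, $q$ and $C_0$,
\begin{enumerate}
\item[(A1)] $\sum_k|\alpha_k|\leq B$ for every $\alpha\in\cA$, and the grid $\cA_n$ is finite and nonempty;
\item[(A2)] its size $N=|\cA_n|$ satisfies $N\leq n^q$; and
\item[(A3)] $|Y|\leq C_0$, and $|\hat{Q}_{k,v}(x)|\leq C_0$ for all $k$, $v$ and $x$.
\end{enumerate}
Put $M=\lambda(1+B)C_0$ and $C=MV\{1+(2q+2)/c\}$. Then
\begin{equation}\label{eq:main}
\cR(\hat{\alpha})\leq\cR(\tilde{\alpha})+C\left\{\frac{\log(n)}{n}\right\}^{1/2}
\end{equation}
holds in expectation, with probability at least $1-V/n^2$, and almost surely for all sufficiently large $n$. Moreover, for every $\delta>0$,
\begin{equation}\label{eq:finite}
E\,\cR(\hat{\alpha})\leq(1+\delta)\left\{E\,\cR(\tilde{\alpha})+\frac{2MV\log(N)}{\delta cn}\right\} \ .
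\end{equation}
\end{theorem}

The assumptions are those of \citet{wu}. In (A1) we measure boundedness in the $\ell_1$ norm. The choice of norm is immaterial for a fixed library, and $B=1$ for the convex weights used in their proof, whatever the value of $K$. Assumption (A2) allows the library to grow with $n$, for instance polynomially when a single algorithm is selected. Assumption (A3) serves only to bound the loss, and its condition on $Y$ can be weakened to integrability (Appendix A.2).

Since $\{\log(n)\}^{1/2}\leq\log(n)$ for $n\geq3$, inequality (\ref{eq:main}) contains Theorem 1 of \citet{wu}. Inequality (\ref{eq:finite}) is the finite-sample bound of their Appendix A.1, with a smaller constant. They leave the probabilistic sense of the remainder implicit, which is why we give all three readings of (\ref{eq:main}). Some such reading is necessary. If one selects between the constant predictions $0$ and $1$, with $\lambda=1$ and $Y\sim\mbox{Bernoulli}(1/3)$, then all outcomes equal $1$ with probability $3^{-n}$, and on that event $\cR(\hat{\alpha})-\cR(\tilde{\alpha})=V/6$.

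The complete proof is in Appendix A.1. It attaches a product with mean one to every fold and every pair of candidates. Summing over the pairs and taking logarithms gives a bound that holds for all pairs simultaneously, and we evaluate it at $(\hat{\alpha},\tilde{\alpha})$.

\section{Discussion}

Our proof removes the Bernstein pairs, the second-moment calculation and the general oracle theorem from the argument of Wu and Benkeser. It also uses fewer ingredients than the approach through Hoeffding's inequality. Written out in full, that approach centers the losses, applies the chord bound, estimates the resulting log-Laplace transform by a second-order Taylor argument, multiplies over observations, sums over candidates and both tails, and converts the uniform deviation bound into a comparison of risks. We retain the chord bound, the product and the sum, and these already give the comparison. A reader who takes Hoeffding's inequality as given can derive (\ref{eq:main}) in similar space, but needs a second argument for (\ref{eq:finite}). Here both follow from one display, and nothing is quoted beyond the inequalities of Jensen and Markov and the Borel--Cantelli lemma.

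The argument applies unchanged to any loss with values in $[0,M]$, and it requires no independence between folds. Like the original theorem, it concerns the training-sample fits at a given $\lambda$. It does not address refitting on the full data or a data-driven choice of $\lambda$.

\clearpage

\begin{center}
\LARGE \textbf{Supplementary Material}
\end{center}

\noindent\textbf{A.1. Theoretical Justification}

\begin{lemma}\label{lem}
For $\delta>0$ and $a,b\in[0,1]$,
$$
(1+\delta)^{b-a}\leq1+\delta\left(b-\frac{a}{1+\delta}\right) \ .
$$
\end{lemma}

\noindent\textbf{Proof.} The left side is convex in $(a,b)$ and the right side is affine, so it suffices to check the corners of the square. The two sides agree at $(0,0)$, $(0,1)$ and $(1,0)$. At $(1,1)$ the claim is $1\leq1+\delta^2/(1+\delta)$. \hfill$\square$

\bigskip

\noindent\textbf{Proof of Theorem \ref{thm}.} By (A1) and (A3), $|Y-\SL{\alpha,v}(X)|\leq(1+B)C_0$, so the scaled loss $\ell_{\alpha,v}=L_\lambda(\SL{\alpha,v})/M$ takes values in $[0,1]$. Fix $\delta>0$ and define
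$$
g_{\alpha,\beta,v}=(1+\delta)^{\ell_{\beta,v}-\ell_{\alpha,v}} \ , \qquad
S_v=\sum_{\alpha,\beta\in\cA_n}\ \prod_{i\in\cI_v}\frac{g_{\alpha,\beta,v}(O_i)}{Pg_{\alpha,\beta,v}} \ .
$$
Given the partition and the fits from the $v$-th training sample, the factors of each product are independent with mean one. Hence $ES_v=N^2$.

The sum $S_v$ is at least as large as any of its terms. Taking logarithms, and then using $\log(x)\leq x-1$ and Lemma \ref{lem}, we have for all $\alpha,\beta\in\cA_n$
\begin{align}
\frac{\log(S_v)}{n_v}
&\geq P_v\log(g_{\alpha,\beta,v})-\log(Pg_{\alpha,\beta,v}) \nonumber\\
&\geq\log(1+\delta)\,P_v(\ell_{\beta,v}-\ell_{\alpha,v})
+\delta\left(\frac{P\ell_{\alpha,v}}{1+\delta}-P\ell_{\beta,v}\right) \ . \label{eq:pair}
\end{align}
This holds for all pairs at once, so we may take $(\alpha,\beta)=(\hat{\alpha},\tilde{\alpha})$ and sum over $v$. The first terms on the right have a nonnegative sum, because $\hat{\cR}(\tilde{\alpha})\geq\hat{\cR}(\hat{\alpha})$. Therefore,
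\begin{equation}\label{eq:key}
\frac{\cR(\hat{\alpha})}{1+\delta}\leq\cR(\tilde{\alpha})+\frac{M}{\delta}\sum_{v=1}^V\frac{\log(S_v)}{n_v} \ .
\end{equation}
Jensen's inequality gives $E\log(S_v)\leq2\log(N)$, and $n_v\geq cn$, which proves (\ref{eq:finite}).

For (\ref{eq:main}), take $\delta=\{\log(n)/n\}^{1/2}$. Since $\cR(\hat{\alpha})\leq MV$, the left side of (\ref{eq:key}) is at least $\cR(\hat{\alpha})-\delta MV$. By (A2), the bounds $\log(S_v)\leq(2q+2)\log(n)$, $v=1,\dots,V$, hold in expectation, and by Markov's inequality each fails with probability at most $n^{-2}$. Thus, both in expectation and with probability at least $1-V/n^2$,
$$
\cR(\hat{\alpha})-\cR(\tilde{\alpha})\leq\delta MV+\frac{MV(2q+2)\log(n)}{\delta cn}=C\delta \ .
$$
The almost sure statement follows from the Borel--Cantelli lemma. \hfill$\square$

\bigskip

\noindent\textbf{A.2. Further consequences}

\medskip

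The following remarks are not needed for Theorem \ref{thm}.

\medskip

\noindent\textbf{The finite-sample constant.} Take convex weights and equal folds, so that $M=2\lambda C_0$ and $c$ is the validation fraction. Replace $\delta$ by $2\delta$ in (\ref{eq:finite}) and divide by $V$. For risks averaged over the folds, the leading constant is then $1+2\delta$ and the remainder is $(1+2\delta)M\log(N)/(\delta cn)$. With $C^*=\max(2C_0^2,2\lambda C_0)\geq M$, the corresponding remainder in \citet{wu} is
$$
16(1+\delta)C^*\left\{1+\frac{1.5(1+\delta)}{\delta}\right\}\frac{\log(1+N)}{cn} \ ,
$$
which is at least $24$ times as large because $(1+\delta)^2\geq1+2\delta$.

\medskip

\noindent\textbf{Asymptotic equivalence.} Suppose that $nE\cR(\tilde{\alpha})/\log(n)\to\infty$. By (\ref{eq:finite}) and (A2), the ratio $E\cR(\hat{\alpha})/E\cR(\tilde{\alpha})$ has limit superior at most $1+\delta$ for every $\delta>0$. The ratio is at least one, so it converges to one. Wu and Benkeser state this equivalence under the stronger condition with $n^{1/2}$ in place of $n$.

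\medskip

\noindent\textbf{Weights without a grid.} Let $K$ be fixed, and suppose that $\hat{\alpha}$ and $\tilde{\alpha}$ minimize $\hat{\cR}$ and $\cR$ over all of $\cA$. Choose $\cA_n$ to be a maximal subset of $\cA$ whose points are more than $1/n$ apart in the $\ell_1$ norm. Comparing volumes of balls gives $N\leq(1+2Bn)^K$, so (A2) holds for some $q$. By maximality, $\hat{\alpha}$ and $\tilde{\alpha}$ lie within $1/n$ of grid points $\alpha$ and $\beta$, respectively. The Huber loss is $\lambda$-Lipschitz in the prediction, so this rounding changes $\cR$ and $\hat{\cR}$ by at most $\eta=V\lambda C_0/n$. In particular, $\hat{\cR}(\beta)-\hat{\cR}(\alpha)\geq-2\eta$. Summing (\ref{eq:pair}) and using $\log(1+\delta)\leq\delta$ gives (\ref{eq:key}) for the pair $(\alpha,\beta)$, with $2\eta$ added on the right. Finishing as before and undoing the rounding, we obtain (\ref{eq:main}) with the additional term $4V\lambda C_0/n$.

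\medskip

\noindent\textbf{Unbounded outcomes.} Lipschitz losses are known to require little of the outcome distribution \citep{chinot,maillard}. Here, replace the bound on $Y$ in (A3) by $E|Y|<\infty$, and put $M=2\lambda BC_0$. Let $h_v(o)=\min_{\gamma\in\cA_n}L_\lambda(\SL{\gamma,v})(o)$, a function determined by the fits from the $v$-th training sample. Any two ensembles differ by at most $2BC_0$, so $\ell_{\alpha,v}=\{L_\lambda(\SL{\alpha,v})-h_v\}/M$ takes values in $[0,1]$. Subtracting $h_v$ changes neither $\hat{\alpha}$ nor $\tilde{\alpha}$. The proof therefore gives (\ref{eq:main}) and (\ref{eq:finite}) for $\cR-r$, where $r=\sum_vPh_v$. Since $r$ is nonnegative and integrable, both inequalities follow for $\cR$ itself.

\end{document}
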